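# Cauchy Probes Exploit Hessian Symmetry: Measuring the (1,1)-norm with Õ(1/ε) Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Mohamadi and Li use the $(1,1)$-norm of the Hessian to predict how fast Adam converges. They measure it by multiplying the Hessian with $n$ independent Cauchy vectors, which gives relative error of order $n^{-1/2}$. We show that the same products determine the norm almost quadratically more accurately. We give an unbiased estimator with relative error $O(\log n/n)$ for every symmetric matrix in every dimension. Thus $O(\epsilon^{-1}\log(1/\epsilon))$ non-adaptive Hessian-vector products suffice for relative error $\epsilon$. This is optimal up to the logarithm: with adaptivity allowed, the complexity is $\Theta(\min\{d,1/\epsilon\})$. Without symmetry, $\Omega(\min\{d,1/\epsilon^2\})$ products are necessary. The main tool is a finite-variance estimator of the Cauchy scale that is a linear combination of absolute values, and can therefore be applied on both sides of a matrix.

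## 1 Introduction

Xie, Mohamadi and Li (2024) explain the advantage of Adam over SGD through the $\ell_\infty$-geometry of the loss. Their experiments rest on one number, the sum $\|\nabla^2L(x)\|_{1,1}$ of the absolute values of all Hessian entries. The Hessian of a language model cannot be stored, so this number has to be measured with Hessian-vector products (HVPs).

Their procedure queries independent Cauchy vectors, takes the median absolute response in each coordinate, and adds the medians. They prove that $O(\log d+\epsilon^{-2}\log(1/\delta))$ products give relative error $\epsilon$ with probability $1-\delta$. The queries are non-adaptive, so all products can be accumulated in one pass over the data.

However, this procedure treats the rows as unrelated vectors and never uses that a Hessian is symmetric. For the Frobenius norm, access to both sides of a matrix improves $\epsilon^{-2}$ to $\epsilon^{-1}$ (Meyer et al., 2021). That improvement splits off a low-rank part by the Pythagorean theorem, which has no counterpart for the $(1,1)$-norm. This leads us to ask:

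> *How accurately do $n$ Hessian-vector products determine the $(1,1)$-norm, and are independent Cauchy vectors enough to reach that accuracy?*

We find that the best possible error is of order $1/n$, and that Cauchy vectors reach it up to a factor $\log n$. The idea is to use some of the products to predict the sampling error made by the others. Our contributions are as follows.

1. We give a closed-form estimator with error $O(\log(dn)/n)$ (Theorem 3.3). It also yields an estimator that uses only second directional derivatives (Corollary 3.4).
2. We remove the dependence on the dimension and obtain error $O(\log n/n)$, still from independent Cauchy queries (Theorem 3.5). This is our main result.
3. We show that the adaptive complexity is $\Theta(\min\{d,1/\epsilon\})$, and that symmetry is necessary for any improvement over $\epsilon^{-2}$ in high dimension (Theorems 3.7 and 3.8).

## 2 Preliminaries

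**Notations.** Let $M=\nabla^2L(x)$ be an arbitrary symmetric $d\times d$ matrix. Write $c_j$ for the $\ell_1$ norm of its $j$-th row, which is also that of its $j$-th column. The target is $H=\|M\|_{1,1}=\sum_jc_j$. For a random variable $X$ we write $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$ and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$. The letter $C$ denotes an absolute constant that may change between lines.

**Queries.** An HVP returns $Mv$ for a chosen $v\in\mathbb R^d$, in exact arithmetic. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer.

**Cauchy variables.** A *Cauchy vector* has independent standard Cauchy entries. A *Cauchy triple* is a $d\times3$ matrix of independent Cauchy vectors. If $v$ is a Cauchy vector, then $a^\top v$ has the law of $\|a\|_1\zeta$ with $\zeta$ standard Cauchy. Bounding the density by $1/(\pi x^2)$ gives, for $0<s<t$,

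$$
\Pr(|\zeta|>t)\le\frac1t,\qquad \mathbb E[\zeta^2;|\zeta|\le t]\le t,\qquad \mathbb E[|\zeta|;s<|\zeta|\le t]\le\log\frac ts. \tag{1}
$$

In particular, $\mathbb E[|\zeta|;|\zeta|\le t]\le1+\log_+t$.

**Pilot weights.** Given products with Cauchy vectors $v_1,\dots,v_k$, we form geometric means as in Li (2008):

$$
\hat c_j=\prod_{a=1}^k|(Mv_a)_j|^{1/k},\qquad p_j=\frac{\hat c_j}{\sum_i\hat c_i}. \tag{2}
$$

Almost surely, $\hat c_j=0$ exactly when $c_j=0$. Such coordinates play no role and are omitted from sums. If all $\hat c_j$ vanish, we return $0$.

## 3 Main Results: Query Complexity of the (1,1)-norm

### 3.1 Warmup: a closed-form estimator

We first replace the median. For $\theta\in\{-1,0,1\}^3$, define

$$
w(\theta)=-\frac1\kappa\Big(-\frac12\Big)^{\|\theta\|_1},\qquad \kappa=\frac6\pi\log\frac43,
$$

and for $x\in\mathbb R^3$ let

$$
\phi(x)=\sum_\theta w(\theta)\,|\theta^\top x|.
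$$

At a Cauchy input, every nonzero term of this sum has infinite mean in absolute value. The heavy tails cancel in the sum.

**Lemma 3.1.** *We have $0\le\phi(x)\le\frac4\kappa\min_l|x_l|$. For a Cauchy triple $V$ and $a\in\mathbb R^d$, we have $\mathbb E\,\phi(V^\top a)=\|a\|_1$. If $x$ has independent coordinates with $\Pr(|x_l|>t)\le\sigma/t$ for all $t>0$, then $\|\phi(x)\|_{L^{5/2}}\le C\sigma$.*

For $Y\in\mathbb R^{d\times3}$ with rows $Y_i$, and for $B\in\mathbb R^{3\times3}$, define

$$
q(Y)=\sum_{i=1}^d\phi(Y_i)=\sum_\theta w(\theta)\|Y\theta\|_1,\qquad
h(B)=\sum_{\omega,\theta}w(\omega)w(\theta)\,|\omega^\top B\theta|.
$$

Put $Q(V)=q(MV)$. By Lemma 3.1 and Minkowski's inequality,

$$
\mathbb E\,Q(V)=H,\qquad \|Q(V)\|_{L^{5/2}}\le CH. \tag{3}
$$

Averaging copies of $Q$ gives the usual $n^{-1/2}$ rate. Unlike a sum of medians, $q(Y)$ is a linear combination of a fixed number of $\ell_1$ norms. It can therefore itself be estimated by a Cauchy sketch from the left.

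**Lemma 3.2.** *Let $Y\in\mathbb R^{d\times3}$ have column $\ell_1$ norms $y_1,y_2,y_3$, and let $U$ be a Cauchy triple. Then*

$$
\mathbb E\,h(U^\top Y)=q(Y),\qquad \mathbb E\,h(U^\top Y)^2\le C(y_1y_2+y_1y_3+y_2y_3).
$$

The bound contains no term $y_l^2$. This matters because the $y_l$ will be independent and heavy-tailed.

Now let $K(U,V)=h(U^\top MV)$. This kernel is symmetric, and its conditional means are $Q(U)$ and $Q(V)$. Its average over pairs of triples thus reproduces the sampling error of $Q$ to first order, and we can subtract that error.

**Theorem 3.3.** *Let $V_1,\dots,V_m$ be independent Cauchy triples, $m\ge2$, and set*

$$
\hat H=\frac2m\sum_{a=1}^mQ(V_a)-\binom m2^{-1}\sum_{a<b}K(V_a,V_b).
$$

*This estimator uses $3m$ non-adaptive HVPs and $O(m^2d)$ further operations. It satisfies*

$$
\mathbb E\hat H=H,\qquad \mathbb E|\hat H-H|\le C\,\frac{\log(dm)}m\,H.
$$

By polarization, $K$ is a function of $18$ numbers of the form $v^\top Mv$. These are second derivatives of the loss along lines, and they need no backward pass.

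**Corollary 3.4.** *For $\epsilon\in(0,1/2)$, $O(\epsilon^{-2}\log^2(d/\epsilon))$ non-adaptive queries $v\mapsto v^\top Mv$ suffice to estimate $H$ to relative error $\epsilon$ with probability $2/3$.*

The proofs are in Appendices A and B.

### 3.2 Main result: a dimension-free estimator

The factor $\log d$ comes from the size of $MV$. For $M=I/d$, the columns of $MV$ typically have $\ell_1$ norm of order $\log d$, although $H=1$. All of this mass enters the left sketch as noise.

Algorithm 1 avoids the noise using two observations. First, $Q(V)$ is almost determined by the large entries of $V$, so its small entries can be replaced by those of one reference triple $V_0$. Second, the response $MV_0$ is known exactly, so its outliers can be deleted before it is sketched.

**Algorithm 1 (Non-adaptive estimation of the $(1,1)$-norm).** The input is an integer $m\ge2$. Set $\tau=m^5$.

1. Draw four Cauchy vectors and Cauchy triples $V_0,V_1,\dots,V_m,U_1,\dots,U_m$, all independent. Query all $6m+7$ vectors.
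2. Compute $\hat c$ and $p$ from the first four products by (2). Call entry $(j,l)$ of a triple $V$ *large* if $p_j|V_{jl}|>1/\tau$, and *small* otherwise. Call it *huge* if $p_j|V_{jl}|>\tau$.
3. Obtain $Z$ from $V_0$ by replacing each large entry with a fresh Cauchy variable conditioned to be small. Obtain $W$ from $MV_0$ by setting entry $(i,l)$ to zero whenever $|(MV_0)_{il}|>\tau\hat c_i$.
4. For any triple $V$, let $\tilde V$ agree with $V$ on the large entries of $V$ and with $Z$ elsewhere. Define $F(V)=0$ if $V$ or $V_0$ has a huge entry. Otherwise define
$$
F(V)=\frac1m\sum_{a=1}^m h\Big(U_a^\top W+(MU_a)^\top(\tilde V-V_0)\Big).
$$
5. Draw further Cauchy triples $V'_1,\dots,V'_{m^2}$, which are never queried, and return
$$
\hat H=\frac1m\sum_{b=1}^m\big(Q(V_b)-F(V_b)\big)+\frac1{m^2}\sum_{b=1}^{m^2}F(V'_b).
$$

Evaluating $F$ at a new triple takes $O(md)$ operations and no HVP.

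**Theorem 3.5 (Main).** *For every $d$ and every symmetric $M\in\mathbb R^{d\times d}$, Algorithm 1 uses $n=6m+7$ products with independent Cauchy vectors and $O(n^3d)$ further operations. Its output satisfies*

$$
\mathbb E\hat H=\|M\|_{1,1},\qquad \sqrt{\operatorname{Var}\hat H}\le C\,\frac{\log n}{n}\,\|M\|_{1,1}.
$$

Chebyshev's inequality and the median of independent runs give the following.

**Corollary 3.6.** *For $\epsilon,\delta\in(0,1/2)$, $O(\epsilon^{-1}\log(1/\epsilon)\log(1/\delta))$ non-adaptive Cauchy HVPs suffice for relative error $\epsilon$ with probability $1-\delta$.*

### 3.3 Optimality and the role of symmetry

A second round of queries removes the logarithm. The strategy of estimating the row norms coarsely and then sampling rows is due to Woodruff and Zhang (2018). With the weights (2), it loses no logarithmic factor.

**Theorem 3.7 (Two rounds).** *Let $k\ge10$. Compute $p$ from $k$ Cauchy products, sample $J_1,\dots,J_k$ independently from $p$, and query the coordinate vectors $e_{J_a}$. Then*

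$$
\hat H=\frac1k\sum_{a=1}^k\frac{\|Me_{J_a}\|_1}{p_{J_a}}
$$

*is unbiased and has variance at most $20H^2/k^2$.*

No amount of adaptivity improves this rate.

**Theorem 3.8 (Lower bounds).** *Let $\epsilon\in(0,1/2)$. Consider a randomized adaptive algorithm that estimates the $(1,1)$-norm of a $d\times d$ matrix to relative error $\epsilon$ with probability at least $2/3$.*

1. *If it uses HVPs and works for all positive semidefinite matrices, it needs $\Omega(\min\{d,\epsilon^{-1}\})$ queries.*
2. *If it uses products $v\mapsto Av$ and works for all matrices $A$, symmetric or not, it needs $\Omega(\min\{d,\epsilon^{-2}\})$ queries.*
3. *If it uses queries $v\mapsto v^\top Mv$ and works for all symmetric matrices, it needs $\Omega(\min\{d,\epsilon^{-2}\})$ queries.*

Since $d$ products reveal $M$, Theorem 3.7 and part 1 show that the adaptive complexity is $\Theta(\min\{d,1/\epsilon\})$. The guarantee of Xie et al. does not require symmetry, and part 2 shows that its dependence on $\epsilon$ is optimal among such guarantees. Part 3 shows that the exponent in Corollary 3.4 is optimal. The proofs are in Appendices C and D.

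### 3.4 Proof sketch of Theorem 3.5

The function $F$ is a control variate for $Q$. Its mean can be estimated without further queries, so only the residual $Q-F$ has to be averaged over the queried triples. The key estimate says that this residual is small.

**Lemma 3.9.** *Let $V$ be a Cauchy triple independent of everything used to construct $F$. With the expectation taken over both $V$ and $F$,*

$$
\|Q(V)-F(V)\|_{L^2}\le C\,\frac{\log m}{\sqrt m}\,H.
$$

To see why, set $Y=W+M(\tilde V-V_0)$. By symmetry of $M$, the argument of $h$ in step 4 is $U_a^\top Y$. We use the chain

$$
Q(V)\approx Q(\tilde V)\approx q(Y)\approx F(V).
$$

The first step resamples entries of low influence. The second changes each row only with small probability. The third is Lemma 3.2. In the absence of huge entries, the columns of $Y$ have expected $\ell_1$ norm $O(H\log\tau)$, because only the scales between $1/\tau$ and $\tau$ contribute to $\tilde V-V_0$, and $W$ has been truncated. Averaging $m$ residuals gains another factor $m^{-1/2}$. Appendix C gives the complete proof.

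## 4 Related Works

**Norms from matrix-vector products.** Cauchy sketches for the $\ell_1$ norm are due to Indyk (2006). Estimators based on the characteristic function appear in Kane, Nelson and Woodruff (2010). Hutch++ (Meyer et al., 2021) estimates the trace of a positive semidefinite matrix with $O(1/\epsilon)$ products and has a non-adaptive variant. Halikias, Hochstenbach and Townsend (2026) point out that the resulting speedup for the Frobenius norm depends on access to the transpose. Theorems 3.5 and 3.8 establish such a separation for the $(1,1)$-norm, without low-rank approximation. The cancellation in Theorem 3.3 is an instance of the decomposition of Hoeffding (1948). Our lower bounds use the familiar device of a Gaussian instance whose unobserved part remains Gaussian.

**Sketching from both sides.** Indyk and McGregor (2008) used bilinear Cauchy-type measurements to test independence in data streams, obtaining a logarithmic approximation in $\ell_1$. Braverman and Ostrovsky (2010), and then Li, Woodruff and Yasuda (2021), obtained $(1+\epsilon)$-approximations in space polynomial in $1/\epsilon$ and $\log d$. Applied to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, Corollary 3.4 gives an explicit unbiased estimator of $\|A\|_{1,1}$ from bilinear measurements. We count real measurements and do not address the bit complexity studied in those works.

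**Comparison with Woodruff and Zhang (2018).** This is the closest earlier result. They estimate entrywise norms of a matrix product held by two parties, using two rounds and $\tilde O(d/\epsilon)$ bits. Their strategy translates into $\tilde O(1/\epsilon)$ HVPs, and Theorem 3.7 is a sharpened form of it. It is adaptive, because the first round decides which rows to read. Theorem 3.5 reads no row and fixes every query in advance. To our knowledge, it is the first non-adaptive bound that improves on $\epsilon^{-2}$ for this norm.

## 5 Conclusion

The $(1,1)$-norm of a Hessian can be measured with $\Theta(\min\{d,1/\epsilon\})$ HVPs. Independent Cauchy queries achieve the rate $1/\epsilon$ up to a factor $\log(1/\epsilon)$ in every dimension, once the estimator uses symmetry. We do not know whether this logarithm is necessary for non-adaptive algorithms. We have not optimized constants or run experiments, so the budget at which the new estimators overtake the median estimator remains to be determined.

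## A Properties of the Scale Estimator

**Proof of Lemma 3.1.** Expanding the product gives

$$
\prod_{l=1}^3(1-\cos sx_l)=\sum_\theta\Big(-\frac12\Big)^{\|\theta\|_1}\cos(s\,\theta^\top x),
$$

and the coefficients sum to zero. Since $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}\,ds$, we get

$$
\phi(x)=\frac{2}{\pi\kappa}\int_0^\infty\prod_{l=1}^3(1-\cos sx_l)\,\frac{ds}{s^2}.
$$

The integrand is nonnegative. Bounding any two of its factors by $2$ proves the first claim.

For a standard Cauchy variable and $s\ge0$, we have $\mathbb E\cos s\zeta=e^{-s}$. Integration by parts and Frullani's integral give

$$
\int_0^\infty\frac{(1-e^{-s})^3}{s^2}\,ds=3\int_0^\infty\frac{e^{-s}-2e^{-2s}+e^{-3s}}{s}\,ds=3\log\frac43=\frac{\pi\kappa}2.
$$

Tonelli's theorem and the homogeneity of $\phi$ prove the second claim. The third follows from the first, because $\Pr(\min_l|x_l|>t)\le(\sigma/t)^3$. ∎

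**Proof of Lemma 3.2.** Summing over either index in the definition of $h$,

$$
h(B)=\sum_\theta w(\theta)\phi(B\theta)=\sum_\omega w(\omega)\phi(B^\top\omega). \tag{4}
$$

The first expression and Lemma 3.1 give $\mathbb E\,h(U^\top Y)=\sum_\theta w(\theta)\|Y\theta\|_1=q(Y)$.

Suppose some row of $B$ has all entries at most $t$ in absolute value. Then $\phi(B\theta)\le12t/\kappa$ for every $\theta$. Since $\sum_\theta|w(\theta)|=8/\kappa$, we get $|h(B)|\le C_0t$ with $C_0=96/\kappa^2$. The second expression in (4) gives the same conclusion for a column.

Take $B=U^\top Y$. Its rows are independent, and its entries in column $l$ are Cauchy with scale $y_l$. If $|h(B)|>C_0t$, then the column with the smallest $y_l$ has an entry exceeding $t$ in absolute value. So does each of the two rows not containing that entry. By (1),

$$
\Pr(|h(B)|>C_0t)\le\frac{3y_{\min}}t\,\min\Big\{1,\frac{3y_{\max}}t\Big\}^2.
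$$

Integrating against $2t\,dt$ gives $\mathbb E\,h(B)^2\le36C_0^2\,y_{\min}y_{\max}$, which implies the claim. ∎

## B Proofs for the Closed-form Estimator

All estimators are positively homogeneous in $M$, so in Appendices B and C we assume $H=1$.

**Lemma B.1.** *For independent Cauchy triples $U,V$ and $m\ge2$, there are symmetric kernels $K',K''$ with $K=K'+K''$ and*

$$
\|K'\|_{L^2}\le C\log(dm),\qquad \|K''\|_{L^1}\le C\,\frac{\log(dm)}m.
$$

**Proof.** Let $v$ be a Cauchy vector and $y=\|Mv\|_1$. The entry $(Mv)_i$ is Cauchy with scale $c_i$. For $t\ge1$, (1) and the entropy bound $\sum_ic_i\log(1/c_i)\le\log d$ give

$$
\Pr(\|Mv\|_\infty>t)\le\frac1t,\qquad
\mathbb E[y;\|Mv\|_\infty\le t]\le\sum_ic_i\Big(1+\log\frac t{c_i}\Big)\le1+\log(dt). \tag{5}
$$

With $\lambda=2+\log d$, Markov's inequality yields $\Pr(y>t)\le(\lambda+\log t)/t$. Therefore

$$
\mathbb E\,y^{3/4}\le\lambda^{3/4}+\int_\lambda^\infty(\lambda+\log t)\,t^{-5/4}\,dt\le C\lambda^{3/4}.
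$$

The column norms of $MV$ are independent copies of $y$. Jensen's inequality and Lemma 3.2 give

$$
\mathbb E|K|^{3/2}\le\mathbb E_V(\mathbb E_UK^2)^{3/4}\le C(\mathbb E\,y^{3/4})^2\le C\lambda^{3/2}.
$$

Let $\mathcal E$ be the event that all entries of $MU$ and $MV$ are at most $m^3$ in absolute value. Set $K'=K1_{\mathcal E}$ and $K''=K-K'$. Lemma 3.2, independence of the columns and (5) give $\mathbb E K'^2\le C(1+\log(dm^3))^2$. Also $\Pr(\mathcal E^c)\le6/m^3$, so Hölder's inequality gives

$$
\|K''\|_{L^1}\le\|K\|_{L^{3/2}}\Pr(\mathcal E^c)^{1/3}\le C\lambda/m.\qquad∎
$$

**Proof of Theorem 3.3.** For an integrable symmetric kernel $G$, write

$$
G^\circ=G-\mathbb E_UG-\mathbb E_VG+\mathbb EG.
$$

This operation increases the $L^1$ norm by at most a factor $4$, and it is an orthogonal projection on $L^2$. Both conditional means of $G^\circ$ vanish. Hence, if $G\in L^2$, the variables $G^\circ(V_a,V_b)$ for distinct pairs $a<b$ are uncorrelated.

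The kernel $K$ is integrable by Lemma B.1. Lemma 3.2, symmetry and (3) give $K^\circ(U,V)=K(U,V)-Q(U)-Q(V)+1$. Consequently

$$
\hat H-1=-\binom m2^{-1}\sum_{a<b}K^\circ(V_a,V_b).
$$

This has mean zero. Splitting $K=K'+K''$ bounds its $L^1$ norm by

$$
\binom m2^{-1/2}\|K'\|_{L^2}+4\|K''\|_{L^1}\le C\,\frac{\log(dm)}m.\qquad∎
$$

**Proof of Corollary 3.4.** Average $K$ over $m$ independent pairs of triples. The mean is $1$, and the expected absolute error is at most

$$
m^{-1/2}\|K'\|_{L^2}+2\|K''\|_{L^1}\le C\,\frac{\log(dm)}{\sqrt m}.
$$

Take $m$ to be a large constant multiple of $\epsilon^{-2}\log^2(d/\epsilon)$ and apply Markov's inequality. ∎

## C Proofs for the Dimension-free Estimators

**Lemma C.1.** *Let $k\ge3$ in (2), and put $\xi_j=\hat c_j/c_j$. Then*

$$
\mathbb E\,\xi_j^{\pm2}=\sec^k(\pi/k),\qquad \mathbb E\sum_j\frac{c_j^2}{p_j}\le\sec^k(\pi/k).
$$

**Proof.** The variable $\xi_j$ is the geometric mean of $k$ independent copies of $|\zeta|$. The first claim follows from $\mathbb E|\zeta|^a=\sec(\pi a/2)$ for $|a|<1$. For the second, write $\sum_jc_j^2/p_j=\sum_{i,j}c_ic_j\,\xi_i/\xi_j$ and apply Cauchy–Schwarz to the expectation of each term. ∎

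In Algorithm 1 we have $k=4$ and $\sec^4(\pi/4)=4$.

**Proof of Lemma 3.9.** We refer to the first four products as the pilot. Conditionally on the pilot, the following three facts hold.

- The entries of $Z$ are independent Cauchy variables conditioned to be small, and $Z$ is independent of $V$. Thus $\tilde V$ is a Cauchy triple.
- Given also the positions and values of the large entries of $V$, the triples $V$ and $\tilde V$ are independent and identically distributed, each with independent entries.
- The $l$-th columns of $(V,V_0,Z)$ are independent across $l=1,2,3$.

Let $Y=W+M(\tilde V-V_0)$. Let $\mathcal E_l$ be the event that column $l$ has no huge entry in either $V$ or $V_0$, and put $\mathcal E=\bigcap_l\mathcal E_l$. Since $F(V)=0$ outside $\mathcal E$,

$$
Q(V)-F(V)=1_{\mathcal E^c}Q(V)+1_{\mathcal E}\Big[\big(Q(V)-Q(\tilde V)\big)+\big(Q(\tilde V)-q(Y)\big)+\big(q(Y)-F(V)\big)\Big].
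$$

We bound the four terms in $L^2$.

*Step 1: huge entries.* By (1), $\Pr(\mathcal E^c)\le6\,\mathbb E\sum_jp_j/\tau=6/\tau$. Hölder's inequality with $\frac12=\frac25+\frac1{10}$, together with (3), gives

$$
\|1_{\mathcal E^c}Q(V)\|_{L^2}\le C\tau^{-1/10}.
$$

*Step 2: resampling the small entries.* Since $Q(V)=\sum_\theta w(\theta)\|MV\theta\|_1$, the function $Q$ is $Cc_j$-Lipschitz in $V_{jl}$. Condition on the pilot and on the positions and values of the large entries of $V$. By the second fact, the conditional mean of $(Q(V)-Q(\tilde V))^2$ is twice the conditional variance of $Q(V)$.

The Efron–Stein inequality implies that a function of independent variables $X_s$ that is $L_s$-Lipschitz in $X_s$ has variance at most $\sum_sL_s^2\operatorname{Var}X_s$. Applying it conditionally, and then using (1) and Lemma C.1,

$$
\mathbb E\big(Q(V)-Q(\tilde V)\big)^2
\le C\sum_{j,l}c_j^2\,\mathbb E\Big[V_{jl}^2;\,|V_{jl}|\le\frac1{\tau p_j}\Big]
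\le\frac C\tau\,\mathbb E\sum_j\frac{c_j^2}{p_j}\le\frac C\tau.
$$

*Step 3: deleting outliers.* We have $Y=M\tilde V-(MV_0-W)$. Row $i$ of $Y$ therefore equals row $i$ of $M\tilde V$ unless an entry in that row of $MV_0$ was deleted. This has probability at most $3\,\mathbb E[\xi_i^{-1}]/\tau\le6/\tau$.

Moreover, $|Y_{il}|\le|(M\tilde V)_{il}|+|(MV_0)_{il}|$. Given the pilot, the three entries of $Y_i$ are thus independent and satisfy $\Pr(|Y_{il}|>t)\le4c_i/t$. By Lemma 3.1, both $\phi(Y_i)$ and $\phi((M\tilde V)_i)$ have $L^{5/2}$ norm at most $Cc_i$. Hölder's and Minkowski's inequalities give

$$
\|Q(\tilde V)-q(Y)\|_{L^2}\le\sum_iCc_i\,\tau^{-1/10}=C\tau^{-1/10}.
$$

*Step 4: the left sketch.* Let $y_l$ be the $\ell_1$ norm of column $l$ of $Y$. On $\mathcal E$, symmetry of $M$ gives $F(V)=\frac1m\sum_ah(U_a^\top Y)$. The $U_a$ are independent of $(Y,\mathcal E)$, so Lemma 3.2 yields

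$$
\mathbb E\big[(q(Y)-F(V))^2;\mathcal E\big]\le\frac Cm\sum_{l<l'}\mathbb E\big[y_l1_{\mathcal E_l}\cdot y_{l'}1_{\mathcal E_{l'}}\big]. \tag{6}
$$

At any position, a small value is smaller in absolute value than a large one. Comparing both $\tilde V$ and $V_0$ with $Z$ gives

$$
|(\tilde V-V_0)_{jl}|\le2|V_{jl}|\,1\{V_{jl}\text{ large}\}+2|(V_0)_{jl}|\,1\{(V_0)_{jl}\text{ large}\}.
$$

An entry that is large but not huge has absolute value between $1/(\tau p_j)$ and $\tau/p_j$. By (1),

$$
\mathbb E\big[|(\tilde V-V_0)_{jl}|;\mathcal E_l\mid\text{pilot}\big]\le8\log\tau.
$$

Also $\mathbb E[|W_{il}|\mid\text{pilot}]\le c_i(1+\log_+(\tau\xi_i))\le c_i(1+\log\tau+\xi_i)$. Since $y_l\le\sum_i|W_{il}|+\sum_jc_j|(\tilde V-V_0)_{jl}|$, we obtain

$$
\mathbb E[y_l1_{\mathcal E_l}\mid\text{pilot}]\le1+9\log\tau+\sum_ic_i\xi_i.
$$

The last sum has $L^2$ norm at most $2$ by Lemma C.1. The two factors in (6) are independent given the pilot, so (6) is at most $C\log^2\tau/m$.

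With $\tau=m^5$, the four $L^2$ norms sum to at most $C\log m/\sqrt m$. ∎

**Proof of Theorem 3.5.** Lemma 3.9 and (3) give $\mathbb E F(V)^2\le C$. Condition on everything used to construct $F$. The triples $V_1,\dots,V_m,V'_1,\dots,V'_{m^2}$ remain independent Cauchy triples. The conditional mean of $\hat H$ is therefore $\mathbb E_V(Q-F)+\mathbb E_VF=1$. Averaging the conditional variance gives

$$
\operatorname{Var}\hat H\le\frac{\mathbb E(Q(V)-F(V))^2}m+\frac{\mathbb E F(V)^2}{m^2}\le C\,\frac{\log^2m}{m^2}.
$$

The running time is dominated by the $m^2+m$ evaluations of $F$. ∎

**Proof of Theorem 3.7.** Given $p$, the estimator has mean $1$ and variance $\frac1k(\sum_jc_j^2/p_j-1)$. We have $\log\sec x\le x^2$ on $[0,\pi/3]$ and $e^x\le1+2x$ on $[0,1]$. For $k\ge10$, Lemma C.1 then gives

$$
\operatorname{Var}\hat H\le\frac{e^{\pi^2/k}-1}k\le\frac{20}{k^2}.\qquad∎
$$

## D Proof of the Lower Bounds

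**Lemma D.1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^D$. A randomized algorithm making at most $D/100$ adaptive scalar linear measurements of $g$ estimates $\|g\|_1$ to additive error $\sqrt D/80$ with probability at most $0.1+o(1)$ as $D\to\infty$.*

**Proof.** Fix the internal randomness. We may assume that there are exactly $r=\lfloor D/100\rfloor$ measurements and that they are orthonormal. By rotation invariance and induction, the answers are independent standard Gaussians. Given the answers, the unobserved component of $g$ is standard Gaussian in the orthogonal complement of the measurements.

Write $g=g_0+\rho u$, where $g_0$ is the observed component and $u$ is a unit vector orthogonal to the measurements. Then $\|g_0\|_2^2\sim\chi^2_r$. The radius $\rho\sim\chi_{D-r}$ is independent of $u$ and the answers, and its density is at most $1$. By the law of large numbers, with probability $1-o(1)$,

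$$
\|g\|_1\ge0.7D,\qquad \|g_0\|_1\le\sqrt D\,\|g_0\|_2\le0.2D,\qquad \rho\le2\sqrt D. \tag{7}
$$

Condition on $u$ and the answers, which fixes the output. The function $f(\rho)=\|g_0+\rho u\|_1$ is convex. If $\rho<\rho'$ both satisfy (7), then

$$
\frac{f(\rho')-f(\rho)}{\rho'-\rho}\ge\frac{f(\rho)-f(0)}\rho\ge\frac{\sqrt D}4.
$$

If the output is accurate for both values, then $|f(\rho')-f(\rho)|\le\sqrt D/40$, and so $\rho'-\rho\le0.1$. The radii for which (7) holds and the algorithm succeeds thus lie in an interval of probability at most $0.1$. ∎

**Proof of Theorem 3.8.** At least one query is always needed, so we may assume that $d$ and $1/\epsilon$ exceed a large constant.

For part 1, let $k=\lfloor\min\{d,1/(320\epsilon)\}\rfloor$ and $D=\binom k2$. Let $G$ be the symmetric $k\times k$ matrix with zero diagonal whose entries above the diagonal are those of $g$. Set $M=2kI+G$, padded with zeros to dimension $d$.

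With probability $1-o(1)$ we have $\|g\|_2\le2\sqrt D$. On this event $\|G\|_F\le2k$, so $M$ is positive semidefinite. Moreover,

$$
\|M\|_{1,1}=2k^2+2\|g\|_1\le4k^2.
$$

An estimate with relative error $\epsilon$ then determines $\|g\|_1$ to within $2\epsilon k^2\le k/160\le\sqrt D/80$. One HVP can be simulated by $k$ scalar linear measurements of $g$. By Lemma D.1, success probability $2/3-o(1)$ requires more than $D/(100k)=(k-1)/200$ products.

For parts 2 and 3, take $D=\lfloor\min\{d,(160\epsilon)^{-2}\}\rfloor$. In part 2, use the matrix whose only nonzero row is $g^\top$. In part 3, use $\operatorname{diag}(g)$. Pad with zeros in both cases. The norm is $\|g\|_1$, and each query amounts to one scalar linear measurement of $g$. With probability $1-o(1)$, the allowed error satisfies $\epsilon\|g\|_1\le2\epsilon D\le\sqrt D/80$. Lemma D.1 then requires more than $D/100$ queries. ∎
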